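# A short proof of the continuity criterion for the optimal value function in indefinite quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Tam's characterization of the points of continuity of the optimal value of a quadratic program. The program is finite-dimensional, has linear inequality constraints, and is perturbed in all its data. One limit in homogeneous coordinates replaces the Frank–Wolfe theorem and the auxiliary results on existence and boundedness of minimizers. Finite and infinite optimal values are treated together. The same argument characterizes upper and lower semicontinuity separately.

**Key words:** Indefinite quadratic programming, optimal value function, continuity, semicontinuity, homogenization

## 1. Introduction

The optimal value of a quadratic program can jump under an arbitrarily small change of the data. Deciding when this happens is a basic question of parametric optimization (see [2, 6]).

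Fix positive integers $m$ and $n$. Let $\Omega$ be the finite-dimensional space of quadruples $\omega=(D,A,c,b)$, where $D\in R^{n\times n}$ is symmetric, $A\in R^{m\times n}$, $c\in R^n$ and $b\in R^m$. Each $\omega$ defines the problem

$$
\min\ f_\omega(x):=c^Tx+\tfrac12x^TDx\quad\text{subject to}\quad x\in R^n,\ \ Ax\geqslant b. \tag{1}
$$

No definiteness is assumed of $D$. We write $Sol(\omega)$ for the set of minimizers and

$$
\varphi(\omega):=\inf\{f_\omega(x): Ax\geqslant b\}\in[-\infty,+\infty]
$$

for the optimal value, with $\inf\emptyset=+\infty$.

Best and Ding [1] gave sufficient conditions for the continuity of $\varphi$ within the class of convex problems. Tam [8, Theorems 2.1–2.3] determined all points of continuity of $\varphi$ on $\Omega$. His proof first establishes that the feasible set map is lower semicontinuous under the Slater condition, that a condition on recession directions is open, and that minimizers exist. It then bounds the minimizers of nearby problems and passes to the limit. Dong [3] develops the same auxiliary results in extending the finite-value case to Hilbert spaces. Hieu [4] proceeds similarly for polynomial objectives on a fixed feasible set. General continuity theorems such as those in [2] assume that level sets lie in a common compact set, so they leave the boundedness step to be proved.

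The purpose of this paper is to prove Tam's three theorems without these steps. We represent feasible points by unit vectors of $R^{n+1}$, so that a convergent subsequence is available at once. Homogenization itself is a standard device. The closest use known to us is that of Huang, Nie and Yuan [5, Section 3.2], who apply it to a single, unperturbed polynomial program. Our contribution is the simplification obtained by letting the data vary in the homogeneous inequalities.

Section 2 contains the complete proof. Section 3 records its consequences for semicontinuity and relates it to the convex case. Section 4 compares it with the original proof.

Inequalities between vectors, strict or not, are understood componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm, $I$ is the identity matrix, and $e=(1,\dots,1)^T\in R^m$. The function $\varphi$ is *upper semicontinuous* at $\omega$ if, for every real $\gamma>\varphi(\omega)$, one has $\varphi\leqslant\gamma$ near $\omega$. It is *lower semicontinuous* at $\omega$ if, for every real $\gamma<\varphi(\omega)$, one has $\varphi\geqslant\gamma$ near $\omega$. Continuity as a map into $[-\infty,+\infty]$, which is the notion used in [8], means that both properties hold.

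## 2. Continuity of the function $\varphi$

Fix $\omega=(D,A,c,b)\in\Omega$. The criterion involves two conditions:

**(a)** $Ax_0>b$ for some $x_0\in R^n$ (the system $Ax\geqslant b$ is *regular*).

**(b)** If $Av\geqslant0$ and $v^TDv\leqslant0$, then $v=0$.

In [8], condition (b) is written as $Sol(D,A,0,0)=\{0\}$. The two forms agree: the origin is feasible for that problem with value $0$, so it is the only minimizer exactly when all other feasible points have positive value.

We prove one lemma for each condition.

**LEMMA 2.1.** *If* (a) *holds, then $\varphi$ is upper semicontinuous at $\omega$. If* (a) *fails, then $\varphi$ takes the value $+\infty$ in every neighborhood of $\omega$.*

*Proof.* Assume (a) and let $\gamma>\varphi(\omega)$ be real. Choose $x$ with $Ax\geqslant b$ and $f_\omega(x)<\gamma$. For small $s>0$, the point $y=(1-s)x+sx_0$ satisfies

$$
Ay>b,\qquad f_\omega(y)<\gamma.
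$$

With $y$ fixed, these finitely many strict inequalities persist under small changes of $\omega$. Hence $\varphi<\gamma$ near $\omega$.

If (a) fails, then $Ax\geqslant b+\varepsilon e$ has no solution for any $\varepsilon>0$. Thus $\varphi(D,A,c,b+\varepsilon e)=+\infty$. □

**LEMMA 2.2.** *If* (b) *holds, then $\varphi$ is lower semicontinuous at $\omega$. If* (b) *fails, then $\varphi$ takes the value $-\infty$ in every neighborhood of $\omega$.*

*Proof.* Assume (b). Let $\gamma$ be real and let $\omega_k=(D_k,A_k,c_k,b_k)\to\omega$ with $\varphi(\omega_k)<\gamma$ for all $k$. It suffices to show that $\varphi(\omega)\leqslant\gamma$. Choose $x_k$ with

$$
A_kx_k\geqslant b_k,\qquad c_k^Tx_k+\tfrac12x_k^TD_kx_k<\gamma, \tag{2}
$$

and put $t_k=(1+\|x_k\|^2)^{-1/2}$. Along a subsequence, the unit vectors $(t_kx_k,t_k)\in R^{n+1}$ converge to a unit vector $(v,t)$ with $t\geqslant0$. Multiplying the inequalities in (2) by $t_k$ and $t_k^2$, respectively, and passing to the limit gives

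$$
Av\geqslant tb,\qquad t\,c^Tv+\tfrac12v^TDv\leqslant\gamma t^2. \tag{3}
$$

If $t=0$, then (3) and (b) give $v=0$, which is impossible since $(v,t)$ is a unit vector. So $t>0$, and (3) says that $v/t$ is feasible for (1) with $f_\omega(v/t)\leqslant\gamma$. Hence $\varphi(\omega)\leqslant\gamma$.

If (b) fails, take $v\neq0$ with $Av\geqslant0$ and $v^TDv\leqslant0$. For $\varepsilon>0$ put $D_\varepsilon=D-\varepsilon I$ and $A_\varepsilon=A+\varepsilon ev^T$. Then

$$
A_\varepsilon v\geqslant\varepsilon\|v\|^2e>0,\qquad v^TD_\varepsilon v\leqslant-\varepsilon\|v\|^2<0.
$$

Therefore $A_\varepsilon(sv)\geqslant b$ for all large $s$, while $s\,c^Tv+\frac12s^2v^TD_\varepsilon v\to-\infty$ as $s\to+\infty$. Thus $\varphi(D_\varepsilon,A_\varepsilon,c,b)=-\infty$. □

The criterion now follows. Its three parts are Theorems 2.1, 2.2 and 2.3 of [8].

**THEOREM 2.1** (Tam). *Let $\omega\in\Omega$.*

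(i) *If $\varphi(\omega)$ is finite, then $\varphi$ is continuous at $\omega$ if and only if* (a) *and* (b) *hold.*

(ii) *If $\varphi(\omega)=-\infty$, then $\varphi$ is continuous at $\omega$ if and only if* (a) *holds.*

(iii) *If $\varphi(\omega)=+\infty$, then $\varphi$ is continuous at $\omega$ if and only if* (b) *holds.*

*Proof.* Upper semicontinuity at $\omega$ is automatic if $\varphi(\omega)=+\infty$, and otherwise it is equivalent to (a) by Lemma 2.1. Lower semicontinuity at $\omega$ is automatic if $\varphi(\omega)=-\infty$, and otherwise it is equivalent to (b) by Lemma 2.2. □

**EXAMPLE 2.1.** The perturbation of $A$ in Lemma 2.2 cannot be omitted. Let $m=n=1$ and $\omega=(0,0,0,1)$, so that (b) fails. Every nearby problem with $A=0$ is infeasible and has value $+\infty$. However, $\varphi(-\varepsilon,\varepsilon,0,1)=-\infty$ for every $\varepsilon>0$.

**REMARK 2.1.** Several ingredients above are borrowed. Moving toward a Slater point is classical and appears in [8, Lemma 2.1]. The matrices $D_\varepsilon$ and $A_\varepsilon$ come from the proof of [8, Theorem 2.3]. For fixed data, the distinction between $t=0$ and $t>0$ appears in the proof of [5, Theorem 3.9], where the counterpart of (b) is called positivity at infinity.

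## 3. Semicontinuity of the function $\varphi$

The two sentences that prove Theorem 2.1 also prove the following statements, for every $\omega\in\Omega$.

**THEOREM 3.1.** *The function $\varphi$ is upper semicontinuous at $\omega$ if and only if* (a) *holds or $\varphi(\omega)=+\infty$.*

**THEOREM 3.2.** *The function $\varphi$ is lower semicontinuous at $\omega$ if and only if* (b) *holds or $\varphi(\omega)=-\infty$.*

Theorems 3.1 and 3.2 of [8] state that (a) and (b) are sufficient for the respective properties. Examples 3.2 and 3.4 there show that they are not necessary, using problems with values $+\infty$ and $-\infty$. By the statements above, there are no other exceptions. These converses are not stated in [8], although they can be extracted from its necessity proofs.

The same limit also yields the lower semicontinuity theorem of Best and Ding [1, Theorem 2.1], quoted in [8, Theorem 3.3]. Let $\Omega_+$ be the set of those $\omega\in\Omega$ for which $D$ is positive semidefinite.

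**THEOREM 3.3** (Best and Ding). *Let $\omega\in\Omega_+$, and suppose that no $v\neq0$ satisfies $Av\geqslant0$, $c^Tv\leqslant0$ and $Dv=0$. Then the restriction of $\varphi$ to $\Omega_+$ is lower semicontinuous at $\omega$.*

*Proof.* Repeat the first part of the proof of Lemma 2.2 with $\omega_k\in\Omega_+$. Condition (b) was used only to exclude $t=0$, so suppose that $t=0$. Then $\|v\|=1$, and (3) gives $Av\geqslant0$ and $v^TDv\leqslant0$. As $D$ is positive semidefinite, $Dv=0$. As each $D_k$ is positive semidefinite, (2) gives $c_k^T(t_kx_k)<\gamma t_k$, and so $c^Tv\leqslant0$. This contradicts the hypothesis. □

## 4. Concluding remarks

The proof in [8, Section 2] uses four lemmas, the Frank–Wolfe theorem and a stability result of Robinson [7]. It extracts a convergent subsequence of points or directions seven times: once in Lemma 2.3, and twice in each of Lemma 2.4, Theorem 2.1 and Theorem 2.3. It also needs a separate argument for each of the three kinds of optimal value.

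The proof in Section 2 above extracts one subsequence and uses nothing beyond continuity of polynomials and compactness of the unit sphere. There are two reasons for the saving. First, the points in (2) exist by the definition of an infimum, so the perturbed problems need not be shown to have solutions or to satisfy (b). Second, no bound on these points is needed before taking the limit, because (3) covers finite limit points and directions of escape together.

The necessity assertions depend on the freedom to perturb all the data. They are not claimed for restricted families, such as convex problems or problems with $D$ and $A$ fixed. The sufficiency assertions pass to every such family by restriction.
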